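# A Short Proof of Global Blind Identifiability for Linear Systems with Sparse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poe, Tadipatri, Haeffele, and Vidal showed that a fully observed linear system and its unknown inputs can be recovered by volume minimization when the trajectory is persistently scattering. Their proof eliminates the state matrix by projection, restates the hypothesis through partial $\ell_1$ minimization, and recovers the three unknowns in turn. We give a short, direct proof of the same theorem. Applying the dynamics to a cube shows that a certain matrix has rows of length at most one. One block of this matrix records the change in the input matrix, and the other records the error in the state matrix. Minimal volume forces the first block to take up the whole length of every row, so the second block vanishes. The only results used are the Hölder and Hadamard inequalities.

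## I. Introduction

Blind system identification asks for the parameters of a dynamical system when the inputs that drive it are not recorded. Consider a trajectory of

$$x^{(k+1)}=A_\natural x^{(k)}+B_\natural u_\natural^{(k)},\qquad A_\natural\in\mathbb R^{n\times n},\quad B_\natural\in\mathbb R^{n\times m},$$

with $1\le m\le n$. Let $X\in\mathbb R^{T\times n}$ and $U_\natural\in\mathbb R^{T\times m}$ have rows $x^{(k)}$ and $u_\natural^{(k)}$ for $0\le k<T$, and let $X_+\in\mathbb R^{n\times T}$ have columns $x^{(1)},\dots,x^{(T)}$. Then

$$X_+=A_\natural X^\top+B_\natural U_\natural^\top .\tag{1}$$

If $U_\natural$ is known, (1) determines the system exactly when $[X,U_\natural]$ has full column rank, and Willems et al. [1] give conditions on the inputs that ensure this. If instead $A_\natural$ is known and the inputs are sparse, factoring $X_+-A_\natural X^\top$ is a dictionary learning problem. Hu and Huang [2] proved that minimizing the volume of the dictionary solves it under a scattering condition.

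Poe et al. [3] extended this approach to the case where all three matrices are unknown. Their proof is the only earlier one known to us. It handles the unknown state matrix by projecting it out, which calls for a separate description of the feasible set and a reformulation of the hypothesis. We show that neither is needed. The theorem and its hypothesis are theirs, and this note contributes the following:

1. We prove the theorem of [3] at full strength from one set inclusion and one chain of inequalities, using no auxiliary lemma.
2. We show that the same argument recovers $A_\natural$ under a weaker hypothesis and bounds its error at every feasible point.
3. We give a short proof of the norm characterization of persistent scattering in [3], although the main proof does not need it.

### A. Notation

We write $[m]=\{0,\dots,m-1\}$, $e^{(i)}$ for the standard basis vectors, and $\mathcal B_p$ for the closed unit $\ell_p$ ball of the appropriate dimension. The number of nonzero entries of $v$ is $\|v\|_0$. The $i$th column of $M$ is $M_i$, and $M\mathcal S$ is the image of a set $\mathcal S$ under $M$. We set $\operatorname{vol}(B)=\sqrt{\det(B^\top B)}$ and $|\Phi|=|\det\Phi|$.

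## II. Background

### A. The Blind Identification Problem

Fix $\mu>0$. The estimator of [3] searches over $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $U\in\mathbb R^{T\times m}$:

$$\min_{A,B,U}\ \operatorname{vol}(B)\quad\text{s.t.}\quad X_+=AX^\top+BU^\top,\quad \max_i\|U_i\|_1\le T\mu .\tag{P}$$

The following definitions are taken from [3].

**Definition II.1 (Equivalence).** We write $(B,U)\cong(B',U')$ if $(B',U')=(BS\Pi,\,US^{-1}\Pi)$ for a nonsingular diagonal matrix $S$ and a permutation matrix $\Pi$.

**Definition II.2 (Persistent Scattering).** Let $\tilde X$ and $\tilde U$ be $X$ and $U_\natural$ with each column divided by its $\ell_1$ norm, assumed nonzero. Put $\mathcal Z=[\tilde X,\tilde U]^\top\mathcal B_\infty\subseteq\mathbb R^n\times\mathbb R^m$. The trajectory is *persistently scattering* if some nonsingular diagonal matrix $D$ satisfies

$$D\mathcal B_2\subseteq\mathcal Z,\qquad D\mathcal B_2\cap\partial\mathcal Z=\{(0,\pm e^{(i)})\}_{i\in[m]} .\tag{2}$$

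### B. Identifiability from Hadamard's Inequality

Hadamard's inequality [4, Sec. 7.8] states that a real matrix $G$ with rows $g^{(i)}$ satisfies

$$\det(GG^\top)\le\prod_i\|g^{(i)}\|_2^2 .$$

Its use for volume criteria is standard. One relates a competing factorization to the true one by a square matrix, bounds the determinant of that matrix, and reads off the equality case from the scattering condition. This pattern appears in Fu, Huang, and Sidiropoulos [5], who attribute it to earlier work on volume minimization, and in Tatli and Erdogan [6]. It is also the approach of [2] and [3], and we borrow it. What we add is a way to carry the error in $A$ through the same calculation, as extra columns of that matrix.

## III. Blind Identification from a Single Inclusion

**Theorem III.1 (Poe et al. [3, Thm. III.1]).** *Assume (1), let $B_\natural$ have full column rank, and let the trajectory be persistently scattering. Then each global minimizer $(A,B,U)$ of (P) has $A=A_\natural$ and $(B,U)\cong(B_\natural,U_\natural)$.*

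*Proof.* We first rescale so that the ellipsoid in (2) becomes the unit ball. Put

$$\mathcal C=D^{-1}\mathcal Z,\qquad [\hat X,\hat U]=T\mu\,[\tilde X,\tilde U]D^{-1},$$

so that $[\hat X,\hat U]^\top\mathcal B_\infty=T\mu\,\mathcal C$. By (2), $\mathcal B_2\subseteq\mathcal C$, and every point of $\mathcal B_2\cap\partial\mathcal C$ is a multiple of some $(0,e^{(j)})$.

Only columns were scaled, so $X=\hat X\Lambda$ and $U_\natural=\hat U\Gamma$ with $\Lambda,\Gamma$ nonsingular and diagonal. Set $\hat B=B_\natural\Gamma$. The rescaled ground truth $(A_\natural,\hat B,\hat U)$ is feasible, since it satisfies the dynamics and $\|\hat U_i\|_1=T\mu\|D^{-1}(0,e^{(i)})\|_2\le T\mu$ by (2).

**The inclusion.** Let $(A,B,U)$ be feasible and put $\Delta=(A_\natural-A)\Lambda$. Equating the two expressions for $X_+$ gives

$$[\Delta,\hat B]\,[\hat X,\hat U]^\top=BU^\top .\tag{3}$$

Apply both sides to the cube $\mathcal B_\infty$. Hölder's inequality gives $U^\top\mathcal B_\infty\subseteq T\mu\,\mathcal B_\infty$, so

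$$[\Delta,\hat B]\,\mathcal C\subseteq B\,\mathcal B_\infty .\tag{4}$$

Since $\mathcal C$ contains the standard basis vectors, every column of $[\Delta,\hat B]$ lies in the range of $B$. Write $\Delta=BW$ and $\hat B=B\Phi$. As $\hat B$ has rank $m$, the matrix $B$ is injective and the $m\times m$ matrix $\Phi$ is invertible. Cancelling $B$ in (4) gives $[W,\Phi]\,\mathcal C\subseteq\mathcal B_\infty$. Thus each row $g^{(i)}=(w^{(i)},\phi^{(i)})$ of $[W,\Phi]$ is nonzero and satisfies

$$\langle g^{(i)},p\rangle\le1\quad\text{for all }p\in\mathcal C .\tag{5}$$

Taking $p=g^{(i)}/\|g^{(i)}\|_2\in\mathcal B_2$ shows that $\|g^{(i)}\|_2\le1$.

**The chain.** Now let $(A,B,U)$ be a minimizer, so that $\operatorname{vol}(B)\le\operatorname{vol}(\hat B)=|\Phi|\operatorname{vol}(B)$. By Hadamard's inequality,

$$1\le|\Phi|\le\prod_i\|\phi^{(i)}\|_2\le\prod_i\|g^{(i)}\|_2\le1 .\tag{6}$$

Hence $\|\phi^{(i)}\|_2=\|g^{(i)}\|_2=1$ for every $i$. This forces $W=0$, so $\Delta=0$ and $A=A_\natural$.

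Each $g^{(i)}$ lies in $\mathcal B_2\subseteq\mathcal C$, while (5) shows that $tg^{(i)}\notin\mathcal C$ for $t>1$. So $g^{(i)}\in\mathcal B_2\cap\partial\mathcal C$, and the unit vector $\phi^{(i)}$ equals some $\pm e^{(j)}$. Being invertible, $\Phi$ is a signed permutation matrix, and $B=\hat B\Phi^\top$. Finally, (3) reads $B\Phi\hat U^\top=BU^\top$, so $U=\hat U\Phi^\top$. Therefore

$$(B,U)=(B_\natural\Gamma\Phi^\top,\ U_\natural\Gamma^{-1}\Phi^\top)\cong(B_\natural,U_\natural).\qquad\blacksquare$$

**Remark III.1.** The last three inequalities of (6) hold at every feasible point. Hence $\operatorname{vol}(B)\ge\operatorname{vol}(\hat B)$ on the feasible set, and the minimum in (P) is attained.

The third inequality in (6) is what identifies the state matrix. An error in $A$ uses part of a row's length and contributes nothing to the determinant. Table I lists the steps of [3] that this argument removes. The lifting lemma [3, Lemma I.2] is left out of the comparison, because [3] needs it only for the converse direction of its norm characterization.

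**Table I.** Steps in the two proofs. Here $\Omega(v)=\inf_w\|\tilde Xw+\tilde Uv\|_1$.

| Task | Proof in [3] | Proof above |
|---|---|---|
| Use the hypothesis | Convert it to a support function inequality (Lemma I.1), then to three conditions on $\Omega$ (Prop. III.1) | Rescale and use (2) as stated |
| Constrain feasible points | Parametrize them with a projector and a pseudoinverse (Lemma I.3), then reduce to a problem in $\Omega$ | Inclusion (4) |
| Bound the volume | Hadamard's inequality | Hadamard's inequality |
| Recover $A_\natural$ | Recover $U$ from uniqueness in an $\ell_1$ regression, then substitute back | Immediate from (6) |

## IV. Further Consequences

Neither result in this section is used above. The first shows that the restriction on contact points in (2) serves only to remove a rotation of the inputs.

**Corollary IV.1.** *Assume (1) with $B_\natural$ of full column rank. In place of (2), assume only that $\{(0,e^{(i)})\}_{i\in[m]}\subseteq D\mathcal B_2\subseteq\mathcal Z$. Define $\Lambda,\hat B,\hat U$ as above. Then every feasible point of (P) satisfies*

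$$\|(A-A_\natural)\Lambda\|_F^2\le\sigma_{\max}(\hat B)^2\left(\frac{\operatorname{vol}(B)^2}{\operatorname{vol}(\hat B)^2}-1\right).\tag{7}$$

*The minimizers are exactly the triples $(A_\natural,\hat BQ,\hat UQ)$ with $Q$ orthogonal and $\max_i\|\hat UQ_i\|_1\le T\mu$.*

*Proof.* See the appendix. $\blacksquare$

A similar residual rotation is familiar from nonnegative matrix factorization, where a second scattering condition excludes it; see, for example, [7, Def. 1].

The second result is due to Poe et al., whose proof uses a sequential compactness argument. Ours uses the fact that a polytope has finitely many facets. Write $\sigma(w,v)=\|\tilde Xw+\tilde Uv\|_1$, so that $\Omega(v)=\inf_w\sigma(w,v)$.

**Proposition IV.1 ([3, Prop. III.1]).** *Persistent scattering is equivalent to the following three conditions together:*

1. *$\Omega(v)\ge\|v\|_2$ for all $v$;*
2. *equality holds exactly when $\|v\|_0\le1$;*
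3. *for each $i$, $\sigma(w,e^{(i)})=\Omega(e^{(i)})$ only when $w=0$.*

*Proof.* See the appendix. $\blacksquare$

## V. Conclusions

Global identifiability under persistent scattering follows from the inclusion (4) and the chain (6). Beyond the usual argument for dictionary learning, an unknown state matrix requires only the observation that deleting coordinates cannot lengthen a vector. We have not addressed how many samples make a random trajectory persistently scattering, or whether the algorithm of [3] reaches a global minimizer.

## Appendix: Proofs for Section IV

*Proof of Corollary IV.1.* The feasibility of $(A_\natural,\hat B,\hat U)$ and the inclusion step use only the weaker hypothesis. So at any feasible point, the rows of $G=[W,\Phi]$ have length at most one. Put $N=\Phi^{-1}W$. Then $GG^\top=\Phi(I+NN^\top)\Phi^\top$, and Hadamard's inequality gives

$$1\ge|\Phi|^2\det(I+NN^\top)\ge|\Phi|^2\left(1+\|N\|_F^2\right).$$

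Since $\Delta=\hat BN$ and $|\Phi|=\operatorname{vol}(\hat B)/\operatorname{vol}(B)$, this proves (7) and shows that $\operatorname{vol}(\hat B)$ is the optimal value.

At a minimizer, $|\Phi|=1$ and $N=0$, so $A=A_\natural$. The eigenvalues of $\Phi\Phi^\top$ have product $1$ and sum at most $m$, so they all equal $1$ by the arithmetic–geometric mean inequality. Thus $Q=\Phi^\top$ is orthogonal, $B=\hat BQ$, and (3) gives $U=\hat UQ$. Conversely, each triple listed in the statement is feasible and has the optimal value. $\blacksquare$

*Proof of Proposition IV.1.* Note that $\sigma(y)=\max_{p\in\mathcal Z}\langle y,p\rangle$, and that $\sigma(0,v)=\|v\|_2$ whenever $\|v\|_0\le1$. We show that both sides of the equivalence amount to

$$\sigma(w,v)>\|v\|_2\quad\text{unless }w=0\text{ and }\|v\|_0\le1 .\tag{8}$$

*The three conditions are equivalent to (8).* The infimum defining $\Omega$ is a distance to a subspace and is therefore attained. Hence (8) implies all three conditions.

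Conversely, assume the three conditions and let $\sigma(w,v)\le\|v\|_2$. The first two give $v=te^{(i)}$ for some $t$ and $i$, and $\sigma(w,v)=|t|$. If $t\ne0$, then $\sigma(w/t,e^{(i)})=1$. If $t=0$, then $\tilde Xw=0$, so $\sigma(w,e^{(i)})=1$. Since $\Omega(e^{(i)})=1$, the third condition gives $w=0$ in both cases.

*Condition (2) implies (8).* The last $m$ diagonal entries of $D$ have modulus at least one, because $(0,e^{(i)})\in D\mathcal B_2$. Let $y=(w,v)\ne0$ satisfy $\sigma(y)\le\|v\|_2$. From $D\mathcal B_2\subseteq\mathcal Z$ we get $\|Dy\|_2\le\sigma(y)\le\|v\|_2$, which forces $w=0$. The point $p=y/\|v\|_2$ then lies in $D\mathcal B_2$ and satisfies $\langle y,p\rangle=\|v\|_2\ge\sigma(y)$. So $p\in\partial\mathcal Z$, and (2) gives $\|v\|_0=1$.

*Condition (8) implies (2).* By (8), $\sigma$ is positive away from the origin, so the polytope $\mathcal Z$ has the origin in its interior. It is therefore defined by finitely many facet inequalities $\langle y,p\rangle\le1$ with $\sigma(y)=1$. By (8), each such $y=(w,v)$ either equals some $(0,\pm e^{(i)})$ or has $\|v\|_2<1$.

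Choose $\varepsilon>0$ so small that $D=\operatorname{diag}(\varepsilon I_n,I_m)$ satisfies $\|Dy\|_2<1$ for the finitely many $y$ of the second kind. Their inequalities hold strictly on $D\mathcal B_2$. An inequality of the first kind also holds on $D\mathcal B_2$, with equality only at $p=y$. Hence $D\mathcal B_2\subseteq\mathcal Z$, and $D\mathcal B_2$ can meet $\partial\mathcal Z$ only at the points $(0,\pm e^{(i)})$. All of these points lie in $D\mathcal B_2$, and they lie on $\partial\mathcal Z$ because $\mathcal Z\subseteq\mathcal B_\infty$. $\blacksquare$
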